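\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Linear convergence of an $\ell_1$-subgradient method]
{A short proof of linear convergence for an $\ell_1$-subgradient method with constant step-size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scagliotti and Colli Franzone introduced a subgradient method with constant step-size for $\ell_1$-regularized problems, and proved that it converges linearly when the smooth term is $\mu$-strongly convex with $L$-Lipschitz gradient. We give a short proof of their theorem. Whether or not a coordinate changes sign, an iteration is controlled by one inexact gradient step on a smooth function lying below the objective, so the usual estimate for smooth functions applies. The argument also lowers the contraction factor from $(1+\mu/L)^{-1}$ to $1-\mu/L$, and it shows that the comparison of function values made by the algorithm can be omitted.
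\end{abstract}

\maketitle

\section*{Introduction}

This note concerns the minimization of \textit{composite} functions
\begin{equation}\label{eq:f}
f(x)=g(x)+\gamma|x|_1,\qquad x\in\R^n,
\end{equation}
where $\gamma>0$ and $g:\R^n\to\R$ is convex, with $L$-Lipschitz gradient. For such an objective, the subgradient iteration
\[
x^{k+1}=x^k-hv^k,\qquad v^k\in\partial f(x^k),
\]
with a fixed $h>0$ may jump back and forth across a hyperplane $\{x_i=0\}$ without converging. In \cite{ScCF24}, Scagliotti and Colli Franzone proposed a remedy. They take for $v^k$ the subgradient of least norm, as is also done in orthant-wise methods (see \cite{AG07}). When some coordinates are about to change sign, these are first set to zero, and the corresponding entries of the subgradient are computed again before the step is completed. Their main result, \cite[Theorem~2.1]{ScCF24}, states that the function values converge linearly if $g$ is $\mu$-strongly convex and $h=1/L$. The contraction factor obtained there is $(1+\mu/L)^{-1}$.

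The proof in \cite{ScCF24} is the only one we know of. It relies on a non-smooth Polyak--\L{}ojasiewicz inequality and on a descent lemma for $f$, valid for displacements that satisfy five sign conditions and proved by splitting the coordinates into five classes. The two branches of the algorithm are then studied separately. The sign conditions are verified for three different displacements, the fraction of the step at which each coordinate reaches zero is tracked, and the estimate is closed using the comparison of function values built into the algorithm.

Our approach is to replace $\gamma|\cdot|_1$ with a linear function that lies below it \textit{everywhere} and agrees with it at the end point of the step. The resulting minorant of $f$ is smooth and strongly convex, so it supplies both the upper bound on the new value of $f$ and the lower bound on $\min f$. Neither of the two non-smooth lemmas is then needed. Moreover, the two branches are treated together, only two types of coordinates occur, and the step fractions and the final comparison play no role. The factor that comes out is $1-\mu/L$, which is smaller than $(1+\mu/L)^{-1}$.

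Several ingredients come from earlier work. From \cite{ScCF24} we keep the idea of splitting the step at the intermediate point, and of paying for the outdated gradient entries with the decrease gained in reaching that point. The estimate for a gradient step with error is that of Friedlander and Schmidt \cite[Lemma~2.1]{FS12}, and we reproduce its short proof. Linearizing the non-smooth term at the new iterate is customary for proximal-gradient methods (see, e.g., \cite{BT09} and \cite[Section~3.2]{THG18}), whose inexact versions are studied in \cite{SLB11}. Our contribution is the reduction of the algorithm of \cite{ScCF24} to this standard setting, together with a sharper bound on the gradient error.

In Section~\ref{sec:prel} we fix the notation and prove the one-step estimate. In Section~\ref{sec:conv} we recall the algorithm and prove the theorem.

\section{Preliminary results}\label{sec:prel}

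Unless otherwise stated, $f$ is as in \eqref{eq:f}, the function $g$ is $C^1$ and $\mu$-strongly convex, $\nabla g$ is $L$-Lipschitz, and $0<\mu<L$. We write $x^*$ for the unique minimizer of $f$, and we set
\[
\kappa:=1-\frac{\mu}{L}\in(0,1).
\]
The only result that we use without proof is the following textbook fact (see \cite[Theorem~2.1.5]{N18}): a $C^1$ function $\phi:\R^n\to\R$ is convex with $M$-Lipschitz gradient if and only if
$0\le \phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle\le\frac M2|z-y|_2^2$ for all $y,z$. Together with the definition of strong convexity, it gives
\begin{equation}\label{eq:quad}
\frac\mu2|z-y|_2^2\le g(z)-g(y)-\langle\nabla g(y),z-y\rangle\le\frac L2|z-y|_2^2
\qquad\forall y,z\in\R^n.
\end{equation}
Subtracting $\frac\mu2|z-y|_2^2$ throughout, we see that the criterion holds for $\phi=g-\frac\mu2|\cdot|_2^2$ with $M=L-\mu$. Therefore
\begin{equation}\label{eq:lip}
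|\nabla g(x)-\nabla g(y)-\mu(x-y)|_2\le(L-\mu)|x-y|_2
\qquad\forall x,y\in\R^n.
\end{equation}

The subdifferential $\partial f(x)$ consists of the vectors $\nabla g(x)+s$ such that $s\in[-\gamma,\gamma]^n$ and $s_i=\gamma\sign(x_i)$ whenever $x_i\ne0$.

\begin{defn}
We denote by $\partial^-f(x)$ the element of $\partial f(x)$ of least Euclidean norm, and by $\partial_i^-f(x)$ its $i$-th entry. We set $\sigma(x):=\partial^-f(x)-\nabla g(x)\in[-\gamma,\gamma]^n$.
\end{defn}

If $x_i=0$, then $\sigma_i(x)$ minimizes $|\partial_ig(x)+s_i|$ over $s_i\in[-\gamma,\gamma]$. Thus $\partial_i^-f(x)$ can be positive only if $\sigma_i(x)=-\gamma$, and negative only if $\sigma_i(x)=\gamma$:
\begin{equation}\label{eq:sign}
x_i=0\ \text{ and }\ \partial_i^-f(x)\neq0
\quad\Longrightarrow\quad
\sigma_i(x)=-\gamma\sign\big(\partial_i^-f(x)\big).
\end{equation}

The next lemma is the computation of \cite[Lemma~2.1]{FS12}, carried out on a smooth minorant of $f$. It requires no relation between the signs of $y$ and those of $z$.

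\begin{lemma}\label{lem:step}
Let $y,z,e\in\R^n$ and $s\in[-\gamma,\gamma]^n$ satisfy
\begin{equation}\label{eq:hyp}
z=y-\frac1L\big(\nabla g(y)+s+e\big),\qquad \langle s,z\rangle=\gamma|z|_1.
\end{equation}
Then
\[
f(z)-f(x^*)\le\kappa\big(f(y)-f(x^*)\big)+\frac1{2L}|e|_2^2.
\]
\end{lemma}

\begin{proof}
Let $F:=g+\langle s,\cdot\rangle$ and $p:=\nabla F(y)=\nabla g(y)+s$. Then $F\le f$ on $\R^n$, $F(z)=f(z)$, and \eqref{eq:quad} holds with $F$ in place of $g$. Its two sides give
\begin{align}
f(z)=F(z)&\le F(y)-\frac1L\langle p,p+e\rangle+\frac1{2L}|p+e|_2^2
=F(y)-\frac1{2L}|p|_2^2+\frac1{2L}|e|_2^2,\label{eq:up}\\
f(x^*)\ge F(x^*)&\ge F(y)+\langle p,x^*-y\rangle+\frac\mu2|x^*-y|_2^2
\ge F(y)-\frac1{2\mu}|p|_2^2.\label{eq:low}
\end{align}
By \eqref{eq:low}, $\frac1{2L}|p|_2^2\ge\frac\mu L(F(y)-f(x^*))$. Hence \eqref{eq:up} yields $f(z)-f(x^*)\le\kappa(F(y)-f(x^*))+\frac1{2L}|e|_2^2$, and we conclude because $F(y)\le f(y)$.
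\end{proof}

\section{The subgradient method and its convergence}\label{sec:conv}

Algorithm~\ref{alg} below is \cite[Algorithm~1]{ScCF24}. The points $t,y,z$ are called $x^{\mathrm{temp}},x',x''$ in that paper. The trial point $t$ is accepted if no coordinate strictly changes sign. Otherwise, the method passes through an intermediate point $y$, and it takes a step from $y$ in which only some entries of the subgradient are up to date. The outdated entries will produce the error $e$ of Lemma~\ref{lem:step}.

\begin{algorithm}[ht]
\caption{One iteration $x^k\mapsto x^{k+1}$ of the method of \cite{ScCF24}, with step-size $h>0$}
\label{alg}
\begin{algorithmic}[1]
\STATE $x\gets x^k$, \quad $t\gets x-h\,\partial^-f(x)$
\IF{$x_it_i\ge0$ for every $i$}
\STATE $x^{k+1}\gets t$
\ELSE
\STATE $I\gets\{i\mid x_it_i\le0\}$
\STATE $y_i\gets x_i$ for $i\notin I$, \quad $y_i\gets0$ for $i\in I$
\STATE $z_i\gets t_i$ for $i\notin I$, \quad $z_i\gets-h\,\partial_i^-f(y)$ for $i\in I$
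\STATE $x^{k+1}\gets y$ if $f(y)<f(z)$, and $x^{k+1}\gets z$ otherwise
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f=g+\gamma|\cdot|_1$, where $\gamma>0$ and $g:\R^n\to\R$ is $C^1$ and $\mu$-strongly convex, with $L$-Lipschitz gradient and $0<\mu<L$. Let $x^*$ be the minimizer of $f$. For every $x^0\in\R^n$, the iterates of Algorithm~\ref{alg} with $h=1/L$ satisfy
\[
f(x^k)-f(x^*)\le\Big(1-\frac\mu L\Big)^k\big(f(x^0)-f(x^*)\big)\qquad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
Consider the iteration starting from $x=x^k$. If $t$ is accepted at line~3, we put $y:=x$ and $z:=t$. Then, in either branch, $f(x^{k+1})\le f(z)$ and each index $i$ is of one of two types:
\begin{itemize}
\item[(a)] $y_i=x_i\neq0$, \quad $z_i=t_i$, \quad and $x_it_i\ge0$;
\item[(b)] $y_i=0$, \quad $z_i=-\frac1L\partial_i^-f(y)$, \quad and $x_it_i\le0$.
\end{itemize}
Indeed, the indices of type (b) are those with $x_i=0$ in the first branch, and those of $I$ in the second.

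\smallskip\noindent
\textbf{From $x$ to $y$.} For $i$ of type (b), the condition $x_it_i\le0$ reads
$Lx_i^2\le x_i\,\partial_i^-f(x)=x_i\,\partial_ig(x)+\gamma|x_i|$.
Since $y$ is obtained from $x$ by setting these coordinates to zero, the upper bound in \eqref{eq:quad}, with base point $x$, gives
\begin{equation}\label{eq:gain}
f(x)-f(y)\ge\sum_{i\text{ of type (b)}}\Big(x_i\,\partial_ig(x)+\gamma|x_i|-\frac L2x_i^2\Big)\ge\frac L2|x-y|_2^2.
\end{equation}

\smallskip\noindent
\textbf{From $y$ to $z$.} Let $s:=\sigma(y)$ and $e:=L(y-z)-\partial^-f(y)$, so that the first identity in \eqref{eq:hyp} holds.
\begin{itemize}
\item For $i$ of type (a) we have $s_i=\sigma_i(x)=\gamma\sign(x_i)$ and $x_iz_i\ge0$. Hence $s_iz_i=\gamma|z_i|$, and $e_i=\partial_i^-f(x)-\partial_i^-f(y)=\partial_ig(x)-\partial_ig(y)$.
\item For $i$ of type (b) we have $s_iz_i=\gamma|z_i|$ by \eqref{eq:sign} at the point $y$, and $e_i=0$.
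\end{itemize}
This proves the second identity in \eqref{eq:hyp}. Since $x_i=y_i$ for $i$ of type (a), every non-zero entry of $e$ equals the corresponding entry of $\nabla g(x)-\nabla g(y)-\mu(x-y)$. Thus $|e|_2\le\kappa L|x-y|_2$ by \eqref{eq:lip}. Using Lemma~\ref{lem:step}, and then $\kappa^2\le\kappa$ and \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:contr}
f(z)-f(x^*)\le\kappa\big(f(y)-f(x^*)\big)+\kappa^2\,\frac L2|x-y|_2^2\le\kappa\big(f(x)-f(x^*)\big).
\end{equation}
As $f(x^{k+1})\le f(z)$, the theorem follows by induction on $k$.
\end{proof}

\begin{remark}
Estimate \eqref{eq:contr} concerns $z$ itself. Hence Theorem~\ref{thm:main} remains true if line~8 is replaced by $x^{k+1}\gets z$, in which case the method never evaluates $f$.
\end{remark}

\begin{remark}
It is observed in \cite[Remark~3]{ScCF24} that strong convexity can be weakened: it suffices that $g$ be convex with $L$-Lipschitz gradient, that $f$ have a minimizer $x^*$, and that, for some $\mu>0$,
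\[
2\mu\big(f(u)-f(x^*)\big)\le|\partial^-f(u)|_2^2\qquad\forall u\in\R^n.
\]
Our argument covers this variant too. Indeed, \eqref{eq:up} and \eqref{eq:gain} use only the upper bound in \eqref{eq:quad}. Since $p=\partial^-f(y)$, $F(y)\le f(y)$ and $|e|_2\le|\nabla g(x)-\nabla g(y)|_2\le L|x-y|_2$, they give
\[
f(x^{k+1})\le f(z)\le f(x)-\frac1{2L}|\partial^-f(y)|_2^2\le f(x)-\frac\mu L\big(f(y)-f(x^*)\big).
\]
We now conclude as in \cite{ScCF24}. We have $f(x^{k+1})\le f(y)$, by the last display in the first branch (where $y=x$) and by line~8 in the second. Therefore $(1+\frac\mu L)(f(x^{k+1})-f(x^*))\le f(x^k)-f(x^*)$, which is the original rate. In particular, \eqref{eq:lip} is needed only for the improvements.
\end{remark}

\section*{Conclusions}

We derived the linear convergence theorem of \cite{ScCF24} from the estimate for one inexact gradient step on a smooth minorant of the objective, and we obtained the factor $1-\mu/L$. We do not claim that this factor is optimal. It cannot be lowered below $(1-\mu/L)^2$: for $n=1$, $g(x)=\frac\mu2x^2-\gamma x$ and $x^0>0$, the iterates satisfy $x^{k+1}=(1-\mu/L)x^k$ and $f(x^k)-f(x^*)=\frac\mu2(x^k)^2$. The value $(1-\mu/L)^2$ is the exact worst-case factor of the proximal-gradient method with step-size $1/L$ (see \cite[Theorem~2.1]{THG18}), and we leave open the corresponding question for Algorithm~\ref{alg}.

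\end{document}
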